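# Synchronization of Mismatched Hyperbolic Chaotic Networks: The Exact Growth Exponent of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchronization error of a network whose nodes differ by a parameter mismatch of size δ. The nominal node has a uniformly hyperbolic chaotic attractor, the master stability function is negative, and the network starts within O(δ) of a random synchronous state. The graph may be directed and the inner coupling matrix is arbitrary. We identify an exponent κ, which is finite exactly when some periodic orbit is transversally unstable. When κ is finite, a generic constant mismatch produces a largest error δT^{1/κ+o(1)} up to time T = δ^{−p}, for every 0 < p < κ, with probability tending to one. No prescribed time-varying mismatch produces a larger exponent. For pinned networks, and for mutually coupled networks under a domination condition, the error reaches a size independent of δ. For pinned undirected Lorenz networks with full-state coupling, we show that the threshold between such bursts and an O(δ) error is set by the origin, apart from exceptional mismatches and countably many coupling values.

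***Index terms:*** Synchronization, complex networks, parameter mismatch, master stability function, pinning, bubbling.

## I. Introduction

The stability of synchronization is usually decided in one of two ways. The master stability function of Pecora and Carroll [1] tests the transverse Lyapunov exponents of a typical trajectory. The Lyapunov direct method requires contraction along every trajectory, and generally needs much stronger coupling.

When the nodes are not identical, the question becomes how large the error is. Extensions of the master stability function predict an error proportional to a constant mismatch [2], [3]. Under uniform contraction a linear bound is a theorem [4]. Manaffam, Seyedi, Vosoughi and Javidi [5] proved such a bound under a QUAD condition, and observed that theirs, unlike those of [2], [3], allows time-varying mismatches. Their first problem asks which networks ε-synchronize, and for what ε. Their theorem leaves open the range of couplings between the two stability criteria.

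In this range one observes intermittent bursts, known as bubbling. They are attributed to transversally unstable invariant sets [6], [7]. Power laws for the bursts were predicted from scalar and random-walk models [8], [9]. Related tail laws are theorems for independent random matrices [10] and for chaotically driven scalar maps [11]. Even the qualitative criterion remains debated: a recent numerical study of Rössler networks concludes that transverse stability of all periodic orbits is sufficient, but not necessary, to avoid bubbling [12].

We know of no proof of a power law for a deterministic, mutually coupled network. There are three obstacles. A constant mismatch provides no noise, so its effect might cancel. The error is driven by noncommuting matrices. Finally, the error acts back on the chaotic motion that drives it, and the synchronous manifold need not be normally hyperbolic.

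In this paper, we first find the exact growth exponent of the error for hyperbolic chaotic nodes. It is the matrix version of the exponent suggested by [8]–[11]. Next, we show that generic constant mismatches attain it, so time variation does not worsen the exponent. We then give conditions for bursts of order one. Finally, we treat pinned Lorenz networks, the example of [5].

## II. Preliminaries

### A. Notations and Background

Let $\varphi_t$ be the flow of a smooth field $f$ on $\mathbb R^n$. A *hyperbolic chaotic attractor* is a compact, transitive, attracting set $\Lambda$ without equilibria, with an invariant splitting $E^s\oplus\mathbb Rf\oplus E^u$. Here $E^s$ is uniformly contracted, $E^u$ is uniformly expanded, and $d=\dim E^u\ge1$. We fix $\alpha>0$ below both rates. Suspensions of the Plykin and Smale–Williams attractors are examples.

Let $U$ be a sufficiently small neighborhood of $\Lambda$, on whose boundary $f$ points inward. It carries a narrow, strictly invariant cone field around $E^u$. A *u-disk* is a small $d$-dimensional disk tangent to these cones.

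Let $J$ be the instantaneous rate of volume expansion on $E^u$. For an invariant probability measure $m$ on $\Lambda$, write $h(m)$ for its entropy and $\chi(m)=\int J\,dm$. We identify a periodic orbit with its invariant measure. The letters $C,c$ denote positive constants that may change.

**Lemma 1** (classical; [13]–[15]).

1. The entropy is upper semicontinuous, and $h(m)\le\chi(m)$. Equality holds only for the physical (SRB) measure $\nu$.
2. Periodic orbits are countable, and their measures are dense among invariant measures. Points on orbits connecting two given periodic orbits are dense in $\Lambda$.
3. If $x\in\Lambda$, $\ell$ is large and $|\varphi_\ell x-x|\le\rho$ is small, there is a point $o$ of period $\ell+O(\rho)$ with $|\varphi_to-\varphi_tx|\le C\rho e^{-\alpha\min(t,\ell-t)}$ on $[0,\ell]$.
4. For Lipschitz $\phi$, uniformly over u-disks $W$,
$$\int_W e^{\int_0^\ell\phi(\varphi_tx)dt}dx\le e^{(P+o(1))\ell},\qquad P=\max_m\Big(h(m)-\chi(m)+\int\phi\,dm\Big).$$

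The last item is the Bowen–Ruelle volume estimate combined with the variational principle.

### B. Systems Model

We use the model of [5], with the size $\delta>0$ of the mismatch made explicit:
$$\dot x_i=f(x_i)+\delta\,G(x_i)\gamma_i-\sum_{j=1}^N l_{ij}Hx_j .\tag{1}$$
The matrix $H$ is arbitrary. The vector $\gamma=(\gamma_1,\dots,\gamma_N)$ is constant, or a prescribed bounded measurable function of time.

**Assumption 1.** $L=[l_{ij}]$ has zero row sums, and zero is a simple eigenvalue.

This covers every digraph with a spanning tree. A *pinned* network is the case in which one node, the reference, has a zero row in $L$ and no mismatch.

**Assumption 2.** $f$ and $G$ are $C^\infty$, and $f$ has a hyperbolic chaotic attractor $\Lambda$.

Choose $\pi$ with $\pi^TL=0$ and $\sum\pi_i=1$. Put $y=\sum\pi_ix_i$ and $e_i=x_i-y$. On the space $\{\sum\pi_ie_i=0\}$, let
$$A(y)=I_N\otimes Df(y)-L\otimes H .$$
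Let $\Phi_t(x)$ be the transition matrix of $A(\varphi_tx)$. The top transverse exponent of $m$ is
$$\lambda(m)=\inf_{t>0}\frac1t\int\log\|\Phi_t\|\,dm .$$

**Assumption 3.** $\lambda(\nu)<0$.

Triangularizing $L$ shows that this is the usual condition: the master stability function is negative at every nonzero eigenvalue of $L$.

### C. Problem Statements

Let $\varepsilon(T)=\max_{0\le t\le T}\|e(t)\|$.

**Problem 1.** How does $\varepsilon(T)$ depend on $\delta$ and $T$? Are constant mismatches less harmful than time-varying ones?

**Problem 2.** When does an arbitrarily small constant mismatch cause errors whose size is independent of $\delta$?

## III. Analytical Results

### A. Growth of the Synchronization Error

*1) Error development.* Taylor expansion of (1) gives
$$\dot y=f(y)+r(y,e,\delta),\qquad \dot e=[A(y)+B(y,e,\delta)]e+\delta g(y),\tag{2}$$
where $g_i(y)=G(y)(\gamma_i-\sum_j\pi_j\gamma_j)$. The functions $r$ and $B$ are smooth in the displayed variables and vanish at $(e,\delta)=0$. In a pinned network, $r\equiv0$.

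Define
$$\boxed{\ \kappa=\inf\Big\{\frac{\chi(m)-h(m)}{\lambda(m)}:\ m\text{ ergodic},\ \lambda(m)>0\Big\}\ }\tag{3}$$
with $\inf\emptyset=\infty$. The numerator is the rate at which the probability of imitating $m$ decays. The denominator is the rate at which the error grows meanwhile.

The next definition excludes cancellation, using an adjoint integral of Melnikov–Palmer type [16].

**Definition 1.** Let $O\subset\Lambda$ be periodic with $\lambda(O)>0$. A constant $\gamma$ *excites* $O$ if there are

- an orbit $s(t)$ running from a periodic orbit $O_-\subset\Lambda$ with $\lambda(O_-)<0$ to $O$, and
- a solution of $\dot\psi=-A(s(t))^T\psi$ with $\|\psi(t)\|\le Ce^{-\lambda(O)t}$ for $t\ge0$,

such that
$$\int_{-\infty}^{\infty}\psi(t)^Tg(s(t))\,dt\ne0 .\tag{4}$$
We call $\gamma$ *exciting* if it excites every such $O$.

The integral converges, because $\lambda(O_-)<0$ forces $\psi$ to decay exponentially as $t\to-\infty$.

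*2) Results and discussion.* A *random synchronous start* means that $y(0)$ has a probability density on $U$, and $e(0)=\delta\eta_0$ for a fixed vector $\eta_0$.

**Theorem 1** (Growth law). Let Assumptions 1–3 hold. Then $\kappa>0$, and $\kappa<\infty$ if and only if $\lambda(O)>0$ for some periodic orbit $O\subset\Lambda$.

Take a random synchronous start, $0<p<\kappa$, $T=\delta^{-p}$ and $\xi>0$. As $\delta\to0$, each of the following holds with probability tending to one.

(a) For any prescribed bounded $\gamma(t)$, we have $\varepsilon(T)\le\delta\,T^{1/\kappa+\xi}$.

(b) If $\kappa<\infty$ and $\gamma$ is constant and exciting, then $\varepsilon(T)\ge\delta\,T^{1/\kappa-\xi}$.

*Proof:* See Appendices A–C.

**Theorem 2** (Excitation is generic). Let Assumptions 1 and 2 hold. In each case below, the non-exciting $\gamma$ lie in a countable union of proper linear subspaces.

(a) $H$ satisfies Assumption 3, and $G$ lies outside a certain countable union of closed proper linear subspaces of $C^\infty$.

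(b) $G$ has rank $n$ at some point of $\Lambda$, and $H=H_0+\theta I$ satisfies Assumption 3. Here $H_0$ is arbitrary, and $\theta$ lies outside a countable set depending on $f,G,L,H_0$.

For pinned networks, the same holds among the $\gamma$ that vanish at the reference node.

*Proof:* See Appendix D.

**Remark 1.** If $\max_m\lambda(m)<0$, uniform contraction gives the familiar bound $\sup_t\|e\|\le C\delta$. Suppose instead that one periodic orbit is transversally unstable and $\gamma$ is exciting. Taking $p$ near $\kappa$ shows that
$$\Pr\Big(\sup_t\|e(t)\|\le\delta^b\Big)\to0\qquad\text{for every }b>0 .$$
Thus a negative master stability function yields no power-law bound that is uniform in time.

**Remark 2.** Let $H=\sigma I$ with $\sigma>0$, let $d=1$, and let $\mu$ be the least real part of a nonzero eigenvalue of $L$. Then $\lambda(m)=\chi(m)-\sigma\mu$. In the range $\chi(\nu)<\sigma\mu<\max_m\chi(m)$, the exponent $\kappa$ is the positive root of
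$$\mathcal P\big((\kappa-1)J\big)=\kappa\sigma\mu,$$
where $\mathcal P$ is the topological pressure of a single node.

**Remark 3.** If $\max_m\lambda(m)$ decreases to zero while $\lambda(\nu)$ stays below a negative constant, then $\kappa\to\infty$. Bursts then become too rare for a finite simulation. This may explain the observations in [12], although Assumption 2 does not cover the Rössler attractor.

### B. Bursts of Order One

Call the network *dominated* if, for some $\ell>0$ and every $x\in\Lambda$, the norm $\|\Phi_\ell(x)\|$ is less than the least expansion of $D\varphi_\ell$ on $E^u_x$. This is automatic under Assumption 3 when $H=\sigma I$ and $d=1$, since then $\Phi_t=e^{-\sigma tL}\otimes D\varphi_t$.

**Theorem 3.** Let Assumptions 1–3 hold, let $\kappa<\infty$, and let $\gamma$ be constant and exciting. Suppose that the network is pinned or dominated. For each $\xi>0$ there is $\varepsilon_0>0$ with the following properties.

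(a) For every $0<\delta\le\varepsilon_0$, the initial states whose solutions eventually remain in $\{y\in U,\ \|e\|\le\varepsilon_0\}$ have Lebesgue measure zero.

(b) From a random synchronous start, the first time at which $\|e\|=\varepsilon_0$ lies in $[\delta^{-\kappa+\xi},\delta^{-\kappa-\xi}]$ with probability tending to one as $\delta\to0$.

*Proof:* See Appendix C.

## IV. Example: Lorenz Networks

As in [5], take
$$f(x)=\begin{bmatrix}10(x_2-x_1)\\28x_1-x_2-x_1x_3\\x_1x_2-\frac83x_3\end{bmatrix},\qquad G(x)=\operatorname{diag}(x_2-x_1,\ x_1,\ -x_3).$$
Consider an undirected network pinned to a solution $s$ of $\dot s=f(s)$:
$$\dot x_i=f(x_i)+\delta G(x_i)\gamma_i-\sigma\sum_jM_{ij}(x_j-s).$$
Here $\sigma>0$, and $M$ is the Laplacian plus the diagonal matrix of pinning gains. Assume that its least eigenvalue $\mu$ is positive, and put $e_i=x_i-s$.

The Lorenz attractor $\Lambda$ contains the origin, so Theorem 1 does not apply. We use two facts from [17], [18]. First, $\Lambda$ is the $\omega$-limit set of almost every point in its basin. Second, each of its countably many periodic orbits is connected to the origin by an orbit in $\Lambda$.

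Let $\chi_{\min}$ be the infimum of the top Lyapunov exponents of these periodic orbits. Let
$$\lambda_0=(\sqrt{1201}-11)/2\approx11.83$$
be the unstable eigenvalue at the origin.

**Theorem 4.** Let the reference have $\omega$-limit set $\Lambda$.

(a) Suppose that $\chi_{\min}<\sigma\mu<\lambda_0$ and that $\sigma\mu$ avoids a certain countable set. For each constant $\gamma$ outside a proper linear subspace, there is $\varepsilon_0>0$ such that *every* solution satisfies $\limsup_{t\to\infty}\|e\|\ge\varepsilon_0$, for all $0<\delta\le\varepsilon_0$.

(b) If $\sigma\mu>\lambda_0$, $\gamma(t)$ is bounded and $\delta$ is small, every solution satisfies $\limsup_{t\to\infty}\|e\|\le C\delta$.

*Proof:* See Appendix E.

For comparison, the master stability threshold is numerically $\sigma\mu\approx0.906$. A role for a steady state in Lorenz bubbling was conjectured in [12]. Theorem 4 shows that, for these networks, the origin sets the threshold.

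## V. Conclusion

For hyperbolic chaotic nodes with a negative master stability function, the number $\kappa$ determines how the mismatch error grows on time scales below $\delta^{-\kappa}$. Generic constant mismatches attain the largest exponent available to prescribed time-varying ones. We have not proved bursts of order one for networks that are neither pinned nor dominated, where we obtain size $\delta^{o(1)}$. The growth exponent for Lorenz networks also remains open.

## Appendix A: A Scalar Majorant

On the compact set of invariant measures, $h-\chi$ and $\lambda$ are affine and upper semicontinuous.

Suppose that $\kappa=0$. Then there are measures $m_j$ with $\lambda(m_j)>0$ and $\chi(m_j)-h(m_j)\to0$. By Lemma 1 they converge to $\nu$. This gives $\lambda(\nu)\ge0$, a contradiction. Hence $\kappa>0$.

**Lemma 2.** For $0<q_1<\kappa$, there are a smooth function $a$ on $\bar U$ and a number $\beta>0$ with two properties. First,
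$$\max_m\Big(h(m)-\chi(m)+q_1\int a\,dm\Big)<0.\tag{5}$$
Second, if $y(t)\in U$, $|\dot y-f(y)|\le\beta$ and $\|\hat B(t)\|\le\beta$, the transition matrix of $A(y)+\hat B$ satisfies
$$\|\Psi(t,s)\|\le C\exp\int_s^t(a(y)-c),\qquad t\ge s.\tag{6}$$

*Proof.* The function $h-\chi+q_1\lambda$ attains its maximum at an ergodic $m$. This maximum is negative: use (3) if $\lambda(m)>0$, Assumption 3 if $m=\nu$, and $h(m)<\chi(m)$ otherwise.

Put $a_\ell=\ell^{-1}\log\|\Phi_\ell\|$. Along $\ell=2^k$, the integrals $\int a_\ell\,dm$ decrease to $\lambda(m)$. By compactness and upper semicontinuity, (5) holds for some $a_\ell$. It persists for a smooth $a$ with $a_\ell+2c\le a\le a_\ell+3c$, if $c$ is small.

For small $\beta$, continuous dependence gives
$$\log\|\Psi(\tau+\ell,\tau)\|\le\ell\,(a_\ell(y(\tau))+c).$$
Add these inequalities over consecutive intervals of length $\ell$ in $[s,t]$, and average over the starting offset. The two end pieces cost a constant. This proves (6). ∎

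## Appendix B: Growth Along Regular Families

Let $D\subset U$ be a flat u-disk. Consider maps $y_t:D\to U$, with $y_0$ the inclusion. Let $d_t$ be the metric on $D$ pulled back by $y_t$. The family is *regular with defect* $\beta$ if:

- **(R1)** $\dot y=f(y)+\hat r$, where $|\hat r|\le\beta$ and $|d\hat r|\le\beta|dy_t|$.
- **(R2)** $y_t$ is tangent to the cones, and $|dy_t|\ge C_*^{-1}e^{\alpha(t-s)}|dy_s|$ for $t\ge s$.
- **(R3)** The curvature of $y_t(D)$ and the $d_t$-gradient of $\log\operatorname{Jac}y_t$ are at most $C_*$.

Differentials are taken in $\omega\in D$, and the inequalities apply to each tangent vector.

Write $B_t(\omega,\rho)$ for a $d_t$-ball. For small $\rho$, the map $y_t$ sends it onto a u-disk with bounded distortion of volume. These balls are therefore uniformly doubling. We work near a fixed compact set $D'$ in the interior of $D$, at times $t\ge t_0$ with $t_0$ large. By (R2), none of the balls used below meets $\partial D$.

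Along such a family, let
$$\dot\eta=(A(y)+\hat B)\eta+g,\qquad \|\hat B\|\le\beta,\qquad\eta(0)=\eta_0.\tag{7}$$
Given $0<q<q_1<\kappa$, take $a$ from Lemma 2 and define
$$\dot w=a(y)w+1,\qquad w(0)=1+\|\eta_0\| .\tag{8}$$
By (6), $\|\eta\|\le C_0w$. By (R2), each integral $\int_s^ta(y)$ has bounded oscillation on a $d_t$-ball. Hence so does $\log w(t)$.

**Proposition 1.** Fix $q,q_1,C_*$, and also $q'>\kappa$ if $\kappa<\infty$. There is $\beta>0$, independent of $D,D',\eta_0$, such that the following hold as $T\to\infty$, uniformly over regular families with defect $\beta$ and over $\hat B$.

(a) $\operatorname{Leb}\{\omega\in D':\max_{[0,T]}w>T^{1/q}\}\to0$.

(b) If $\kappa<\infty$ and $\gamma$ is a fixed exciting constant, then $\operatorname{Leb}\{\omega\in D':\max_{[0,T]}\|\eta\|\le T^{1/q'}\}\to0$.

*Proof.* The number $\beta$ is chosen last. Thus, on any fixed time interval, $y$ and its differential follow the unperturbed flow as closely as needed.

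**Step 1: moments.** Let $M_j$ be the supremum, over times $t$ and $d_t$-balls of a fixed small radius, of the average of
$$\exp\Big(q_1\int_t^{t+j\ell}a(y)\Big).$$
Cover such a ball by $d_{t+\ell}$-balls with bounded overlap. On each of them, $\int_t^{t+\ell}a(y)$ has bounded oscillation. Lemma 1(4) and (5) give
$$M_j\le Ce^{-c\ell}M_{j-1},$$
with $C,c$ independent of $\ell$. Fix $\ell$ so that this factor is at most $1/2$.

A further covering at time $t+s'$ shows that, on any $d_t$-ball $\mathcal B$,
$$\operatorname{avg}_{\mathcal B}\exp\Big(q_1\int_{t+s'}^{t+s}a(y)\Big)\le Ce^{-c(s-s')},\qquad0\le s'\le s.$$
Solve (8) by variation of constants and split the integral into unit intervals. Use Minkowski's inequality if $q_1\ge1$, and subadditivity of $x^{q_1}$ otherwise. This gives
$$\operatorname{avg}_{\mathcal B}w(t+s)^{q_1}\le C\Big(1+e^{-cs}\sup_{\mathcal B}w(t)^{q_1}\Big).\tag{9}$$
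The function $w$ changes by a bounded factor in unit time. Markov's inequality and a union bound therefore bound the measure in (a) by $CT^{1-q_1/q}$. This proves (a).

**Step 2: expanding loops.** We adapt the constructions of Katok [19] and Kalinin [20]. Choose an ergodic $m$ with $\lambda=\lambda(m)>0$ and $(\chi-h)/\lambda<q'$, where $\chi=\chi(m)$ and $h=h(m)$. Let $\lambda'$ be the maximum of zero and all transverse exponents of $m$ below $\lambda$. Choose $\xi>0$ with
$$30\xi<\lambda-\lambda',\qquad2\xi<\alpha,\qquad q'':=\frac{\chi-h+4\xi}{\lambda-5\xi}<q'.$$

Oseledets–Pesin reduction [21] gives a measurable invariant splitting $E_x\oplus F_x$ of the error space, orthogonal for norms $|\cdot|_x$. In these norms, $E$ grows at rate at least $\lambda-\xi$, and $F$ at rate at most $\lambda'+\xi$. The norms differ from the Euclidean norm by a factor $K(x)$, where $K(\varphi_tx)\le e^{\xi|t|}K(x)$.

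By the theorems of Lusin, Birkhoff and Brin–Katok [22], there are $\rho_1>0$ and a compact set $P$ of positive measure with these properties:

- The splitting and norms are continuous on $P$, and $K$ is bounded there.
- For $x\in P$ and all large $\ell$, we have $\int_0^\ell J(\varphi_tx)dt\le(\chi+\xi)\ell$.
- For such $x,\ell$, the points whose orbits stay $\rho_1$-close to that of $x$ on $[0,\ell]$ have $m$-measure at most $e^{-(h-\xi)\ell}$.

Choose $x_*$ in the support of $m|_P$, and radii $\rho_1\gg\rho\gg\rho'\gg\rho''$. Let $P_*$ be the part of $P$ within $\rho''$ of $x_*$. By the mean ergodic theorem, there are arbitrarily large $\ell$ with
$$m(P_*\cap\varphi_{-\ell}P_*)\ge m(P_*)^2/2.$$
For such an $\ell$, this set contains at least $e^{(h-2\xi)\ell}$ points $z_i$ whose orbits are $\rho_1$-separated on $[0,\ell]$.

Write $|\cdot|_*$ for the norm at $x_*$. Using the splitting at $x_*$, let $\mathcal K=\{\eta:|\eta_F|_*\le|\eta_E|_*\}$.

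*Claim.* Consider a nonzero solution of
$$\dot\eta=(A(\varphi_tz_i)+\Delta(t))\eta,\qquad\|\Delta(t)\|\le C\rho e^{-\alpha\min(t,\ell-t)},\tag{10}$$
on an interval whose endpoints are within $C\rho'$ of $0$ and $\ell$.

- If it starts in $\mathcal K$, it ends in the interior of $\mathcal K$, and $|\eta|_*$ grows by a factor of at least $e^{(\lambda-5\xi)\ell}$.
- If it ends outside $\mathcal K$, then $|\eta|_*$ grows by a factor of at most $e^{(\lambda'+5\xi)\ell}$.

Both ends of the loop lie in $P$, so $K(\varphi_tz_i)\le Ce^{\xi\min(t,\ell-t)}$. For small $\rho$, the perturbation $\Delta$ thus has size at most $\xi$ in the adapted norms. The adapted lengths $X,Y$ of $\eta_E,\eta_F$ satisfy
$$\dot X\ge(\lambda-\xi)X-\xi(X+Y),\qquad \dot Y\le(\lambda'+\xi)Y+\xi(X+Y).$$
Hence $Y/X$ decreases at a definite rate while it lies in $[1/2,2]$. Moreover, $\dot X\ge(\lambda-4\xi)X$ when $Y/X\le2$, and $\dot Y\le(\lambda'+4\xi)Y$ when $Y/X\ge1/2$.

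At both ends, the splitting and norm are close to those at $x_*$. A solution starting in $\mathcal K$ therefore has ratio at most $2$ throughout, and at most $1/2$ at the end. A solution ending outside $\mathcal K$ has ratio above $1/2$ throughout. The claim follows for large $\ell$, which we now fix.

The claim remains true with the forcing $g$ if initially $|\eta|_*\ge K_1$, for a large constant $K_1$. Indeed, $\eta$ then stays so large on the loop that $g$ can be absorbed into $\Delta\eta$.

Close the loop of $z_1$ by Lemma 1(3). This gives a periodic orbit $O$ through a point $o$ within $C\rho''$ of $x_*$. The claim yields
$$\lambda(O)\ge\lambda-6\xi>\lambda'+6\xi>0.\tag{11}$$
In particular, $\kappa<\infty$ implies that an unstable periodic orbit exists. The converse is immediate from (3).

**Step 3: amplification.** Call $B_t(\omega,\rho)$ *primed* if $|y_t(\omega)-x_*|<\rho'$, and if $\eta(t)\in\mathcal K$ and $|\eta(t)|_*\ge K_1$ throughout the ball.

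The image of a primed ball crosses the local weak stable manifold of every $z_i$. So there are $\omega_i$ and $\tau_i$, with $d_t(\omega,\omega_i)+|\tau_i|\le C\rho'$, such that $y_t(\omega_i)$ lies on the local strong stable manifold of $\varphi_{\tau_i}z_i$.

The ball $\mathcal B_i=B_{t+\ell-\tau_i}(\omega_i,\rho)$ lies in the original ball. On $\mathcal B_i$, stable contraction and (R2) give
$$|y_{t+s}-\varphi_{s+\tau_i}z_i|\le C\rho'e^{-\alpha s}+C\rho e^{-\alpha(\ell-s)}+C_\ell\beta.\tag{12}$$
The middle term is absent at the center.

Since the loops are separated, the balls $\mathcal B_i$ are disjoint. By (12) and the claim, they are primed. By (R1), (R3) and the bound on $\int J$, each has relative measure at least $e^{-(\chi+2\xi)\ell}$.

Thus primed balls fill a fraction at least $e^{-(\chi-h+4\xi)\ell}$ of the original ball, and on them the error has grown by $e^{(\lambda-5\xi)\ell}$. Iterate this construction. For large $R$, within time $C\log R$, we reach $\|\eta\|>R$ on disjoint balls filling a fraction at least $cR^{-q''}$.

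**Step 4: priming.** Fix $K_2$. We show that any ball of radius $\rho$ on which $\|\eta(t)\|\le K_2$ contains a primed ball a bounded time later. Its relative measure is then bounded below.

Take $s,O_-,\psi$ from Definition 1 for the orbit $O$ of Step 2. Let $\eta^s$ solve $\dot\eta=A(s)\eta+g(s)$ and be bounded as $t\to-\infty$. Then $\psi^T\eta^s$ converges to the integral (4) as $t\to\infty$. Hence
$$\|\eta^s(t)\|\ge ce^{\lambda(O)t}\qquad\text{for large }t.$$
The orbit $s$ approaches $O$ with asymptotic phase, so the claim applies between its late passages near $o$. By (11), $\eta^s$ cannot be outside $\mathcal K$ at all those passages. At some late passage $t_2$, it is therefore in the interior of $\mathcal K$, with $|\eta^s|_*>K_1$.

Fix a neighborhood $\mathcal N$ of $O_-$ in which (7) is uniformly exponentially stable. For large $t_0$ and small $\beta$, our u-disks lie within $\rho'$ of $\Lambda$. The stable manifold of $O_-$ is dense in $\Lambda$, so the central half of each disk crosses a fixed compact part of it. Orbits near the crossing enter $\mathcal N$ in bounded time. As long as they remain there, $\|\eta\|\le K_3$, with $K_3$ independent of the length of the stay.

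Choose $t_1$ very negative. The transition matrix along $s$ from $t_1$ to $t_2$ is then arbitrarily small. Hence there is $\rho_2>0$ with the following property, for small $\beta$. Any path within $\rho_2$ of $s$ on $[t_1,t_2]$ carries every initial value $\|\eta(t_1)\|\le K_3$ into $\mathcal K\cap\{|\eta|_*>K_1\}$.

Choose a later passage $t_3$ with $C\rho e^{-\alpha(t_3-t_2)}<\rho_2/2$. By the inclination lemma [15], our disk contains a point near the crossing whose orbit enters $\mathcal N$, waits there, and then follows $s|_{[t_1,t_3]}$ as closely as we prescribe. The total time is bounded uniformly over the disks.

Take the ball of radius $\rho$ about this point at the final time. By (R2), all its points follow $s|_{[t_1,t_2]}$ within $\rho_2$. They satisfy (10) on the remaining loops. This ball is primed.

**Step 5: repeated trials.** Put $R=T^{1/q'}$. Let $S_t\subset D'$ be the set on which $\|\eta\|\le R$ and $w\le T^{1/q}$ throughout $[0,t]$. Let $\hat S_t$ be its $d_t$-neighborhood of radius $\rho$.

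Take a ball $\mathcal B$ of radius $\rho$ centered in $S_t$. By (9), after time $C\log R$, the function $w$ is bounded by a constant on at least half of the concentric half-ball. Use a Vitali covering and the bounded oscillation of $\log w$. We obtain disjoint later balls, filling a fixed fraction of $\mathcal B$, on which $\|\eta\|\le K_2$. The constant $K_2$ is independent of $\beta$, $R$ and $\eta_0$.

Apply Steps 4 and 3 to these balls. With $W=C\log R$, we reach $\|\eta\|>R$ before time $t+W/2$ on balls filling a fraction $cR^{-q''}$ of $\mathcal B$. By (R2), their concentric halves miss $\hat S_{t+W}$.

Now choose a maximal disjoint family of balls $\mathcal B$ centered in $S_t$. Their triples cover $\hat S_t$, and $\hat S_{t+W}\subset\hat S_t$. Therefore
$$\operatorname{Leb}\hat S_{t+W}\le(1-cR^{-q''})\operatorname{Leb}\hat S_t.$$
Iteration gives
$$\operatorname{Leb}S_T\le C\exp\big(-cR^{q'-q''}/\log R\big)\to0.$$
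Together with (a), this proves (b). ∎

## Appendix C: Proofs of Theorems 1 and 3

We need to produce regular families from (2). We use the standard cone-field estimates for partially hyperbolic systems (compare [23]), in the following form.

**Lemma 3.** Consider
$$\dot y=f(y)+\hat r(t,y,z),\qquad\dot z=F(t,y,z),$$
started on $D\times\{z_0\}$. Suppose that, along a solution:

- the first and second spatial derivatives of $\hat r$ and $F$ are bounded;
- for a fixed large $\ell$, the time-$\ell$ transition matrices of $\partial_zF$ have norm at most a quarter of the least cone expansion of $D\varphi_\ell$;
- $|\hat r|+|D\hat r|\le\beta_1$.

If $\beta_1$ is small, (R1)–(R3) hold along this solution with $\beta=C\beta_1$. The constants $C,C_*$ do not depend on $\beta_1$.

*Proof.* When $\hat r=0$, the variational equation is block triangular. The slope $k_j=\sup|dz|/|dy|$ at time $j\ell$ then satisfies $k_{j+1}\le k_j/4+C$. For small $\beta_1$, induction preserves both the cone condition and $k_{j+1}\le k_j/2+2C$. The slope is thus bounded, which gives (R1) and (R2).

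Consider the disk lifted to $(y,z)$-space. In one step, its second fundamental form is multiplied by at most the normal expansion divided by the square of the least tangential expansion. A bounded term is added. In the triangular system, the normal directions are the weak stable directions and the $z$-directions. Both are dominated by the tangential ones. Over a fixed multiple of $\ell$, the factor is therefore below $1/2$, also for small $\beta_1$. So the curvature is bounded.

The logarithmic Jacobian of each step consequently has bounded gradient. By (R2), these gradients sum geometrically. Since the slope is bounded, both estimates pass to the projection on $y$. This gives (R3). ∎

*Proof of Theorem 1.* The claims about $\kappa$ were proved in Appendix A and in Step 2. Choose $p<q<q_1<\kappa$.

Lemma 3 need not apply with $z=e$, because the error may temporarily expand faster than $E^u$. We restore domination by measuring the error relative to its majorant.

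Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\delta\le\varepsilon_1$, with $\varepsilon_1$ small. Adjoin (8) to (2), and put $\eta=e/\delta$. In the arguments of $r$ and $B$, replace $e$ by
$$\hat e=\vartheta(\delta w/\varepsilon_1)\,\delta\eta.$$
In the variables $v=\log w$ and $\zeta=\eta/w$, the modified system is
$$\begin{aligned}
\dot y&=f(y)+r(y,\hat e,\delta),\\
\dot v&=a(y)+e^{-v},\\
\dot\zeta&=\big[A(y)-a(y)I-e^{-v}I+B(y,\hat e,\delta)\big]\zeta+e^{-v}g(y).
\end{aligned}\tag{13}$$
The variable $v$ is bounded below. A continuity argument using (6) gives $y\in U$ and $\|\zeta\|\le C_0$ for all time.

We can write
$$\hat e=\varepsilon_1\,b\big(v+\log(\delta/\varepsilon_1)\big)\,\zeta,\qquad b(u)=e^u\vartheta(e^u),$$
and all derivatives of $b$ are bounded. Thus $r$ and $B$ are $O(\varepsilon_1)$ in $C^2$ as functions of $(y,v,\zeta)$, uniformly in $\delta$. The remaining first and second derivatives in (13) are uniformly bounded.

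Apart from $O(\varepsilon_1)$ terms, the variational equation in $z=(v,\zeta)$ is
$$\dot{\tilde v}=-e^{-v}\tilde v,\qquad \dot{\tilde\zeta}=(A-aI-e^{-v}I)\tilde\zeta+O(1)\tilde v.$$
By (6), its transition matrices are bounded uniformly in time. The cones expand exponentially, so Lemma 3 applies for large $\ell$ and then small $\varepsilon_1$. We obtain regular families with defect $O(\varepsilon_1)$.

Fix $\varepsilon_1$ small enough for Proposition 1. Outside a set of measure tending to zero,
$$\delta\max_{[0,T]}w\le\delta^{1-p/q}<\varepsilon_1 .$$
On this event the cutoff is inactive, so the modified and true solutions agree. Proposition 1 gives $\varepsilon(T)\le C_0\delta T^{1/q}$. In case (b), it also gives $\varepsilon(T)\ge\delta T^{1/q'}$.

Choose $1/q$ and $1/q'$ within less than $\xi$ of $1/\kappa$. Finally, $U$ is covered by countably many boxes foliated by flat u-disks. Fubini's theorem transfers the result to any density on $U$. ∎

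*Proof of Theorem 3.* Here we multiply $r$ and $B$ in (2) by $\vartheta(u)$, where
$$\dot u=C_1\big(1-\vartheta(\|e\|^2/\varepsilon_0^2)\big),\qquad u(0)=0 .$$
The modified solution agrees with the true one until $\|e\|$ exceeds $\varepsilon_0$. Passing from $\sqrt2\varepsilon_0$ to $2\varepsilon_0$ takes a time bounded below. For large $C_1$, we therefore have $u>2$ before $\|e\|=2\varepsilon_0$. The modified perturbations are thus always $O(\varepsilon_0)$.

In a pinned network, $y_t=\varphi_t$ is regular. In a dominated network, apply Lemma 3 with $z=(e/\varepsilon_0,u)$ while $u\le2$. Up to $O(\varepsilon_0)$, its variational equation is triangular, with diagonal blocks $A$ and $0$. Both blocks are dominated. Once $u>2$, the variable $y$ follows $\varphi_t$, and regularity persists.

Proposition 1 now applies for small $\varepsilon_0$. For fixed $\delta$ and $e(0)$, part (b) shows that the modified error is unbounded for almost every $y(0)$. By Fubini's theorem, the states that remain forever in the tube have measure zero. Their preimages under the integer-time maps also have measure zero. This proves (a).

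For (b), take $q,q'$ within $\xi/2$ of $\kappa$. Apply Proposition 1(b) at $T=\delta^{-\kappa-\xi}$ and Proposition 1(a) at $T=\delta^{-\kappa+\xi}$, assuming without loss that $\xi<\kappa$. ∎

## Appendix D: Proof of Theorem 2

Let $\mu\ne0$ be an eigenvalue of $L$, with left eigenvector $p$. Then $\sum p_i=0$. Write $\lambda_\mu(O)$ for the top Floquet exponent of $Df-\mu H_0$ along $O$. In case (a), take $H_0=H$ and $\theta=0$.

For each triple $(O_-,O,\mu)$ with $O_-\ne O$, fix a connecting orbit $s$. In case (b), use Lemma 1(2) to choose it through a point where $G$ has rank $n$.

The coefficients along $s$ converge exponentially to periodic ones. Variation of constants from $+\infty$, applied to a fastest-decaying adjoint Floquet solution, gives a nonzero complex solution of
$$\dot\psi=-(Df(s)-\mu H_0)^T\psi,\qquad\|\psi(t)\|\le Ce^{-\lambda_\mu(O)t}\quad(t\ge0).$$
For $H=H_0+\theta I$, the vector $p\otimes e^{\mu\theta t}\psi(t)$ solves the network adjoint equation. Its integral (4) equals
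$$\mathcal M(\theta)\sum_ip_i\gamma_i,\qquad \mathcal M(\theta)=\int_{-\infty}^\infty e^{\mu\theta t}\psi(t)^TG(s(t))\,dt.\tag{14}$$
The row vector $\mathcal M$ is holomorphic in the strip $\lambda_\mu(O_-)<\operatorname{Re}(\mu\theta)<\lambda_\mu(O)$.

In case (b), $\psi^TG(s)\not\equiv0$. By uniqueness of the Laplace transform, $\mathcal M$ has only countably many zeros in its strip. Exclude these for all of the countably many triples.

In case (a), consider the triples whose strip contains $0$. The map $G\mapsto\mathcal M(0)$ is continuous and linear. It is nonzero, because $s$ visits a small neighborhood of $s(0)$ only at times near $0$, and $G$ can be supported there. Exclude all the kernels.

Now let Assumption 3 hold. Lemma 1(2) and upper semicontinuity give a periodic $O_-$ with $\lambda(O_-)<0$. For each $O$ with $\lambda(O)>0$, choose $\mu$ attaining
$$\lambda(O)=\max_\mu\big(\lambda_\mu(O)-\theta\operatorname{Re}\mu\big).$$
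Then $\theta$ lies in the corresponding strip, and (14) is a nonzero linear functional of $\gamma$. Outside its kernel, the real or imaginary part of the adjoint solution shows that $\gamma$ excites $O$.

Since $\sum p_i=0$, the functional stays nonzero when one $\gamma_i$ is set to zero. This covers pinned networks. ∎

## Appendix E: Proof of Theorem 4

(a) The error has the form (2) with $y=s$, $A=I\otimes Df-\sigma M\otimes I$ and $g_i=G\gamma_i$. Choose a periodic orbit $O_-$ with top exponent below $\sigma\mu$. Let $s^*\subset\Lambda$ connect $O_-$ to the origin.

The matrix $G$ is nonsingular somewhere on $O_-$. Otherwise, by analyticity, one of $x_2-x_1$, $x_1$, $x_3$ would vanish identically there, and the equations would force $O_-$ to be an equilibrium. Hence $G$ is nonsingular somewhere on $s^*$.

Apply the Laplace argument of Appendix D with $H_0=0$ and the origin in place of $O$. Outside countably many values of $\sigma\mu$, and a proper subspace of $\gamma$, it gives an adjoint solution $\psi$ with $\int\psi^Tg\ne0$. This solution decays exponentially at $-\infty$, and at rate $\lambda_0-\sigma\mu$ at $+\infty$.

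Suppose that some solution has $\limsup\|e\|<\varepsilon_0$. Choose $t_k\to\infty$ with $s(t_k)\to s^*(0)$. A subsequence of time translates converges to a solution along $s^*$, defined on all of $\mathbb R$, with $\|e\|\le\varepsilon_0$. Then $\eta=e/\delta$ is a bounded solution of
$$\dot\eta=(A(s^*)+B)\eta+g,\qquad\|B\|\le C\varepsilon_0.$$
For small $\varepsilon_0$, uniform stability near $O_-$ gives $\|\eta(t)\|\le C$ for $t\le0$.

Choose $\lambda'\in(0,\lambda_0-\sigma\mu)$ that is not an eigenvalue of $A(0)$, whose spectrum is real. Then $A(s^*)-\lambda'I$ has an exponential dichotomy on $[0,\infty)$. The finite number $Q=\sup_{t\ge0}e^{-\lambda't}\|\eta(t)\|$ therefore satisfies $Q\le C(1+\varepsilon_0Q)$. Thus $Q\le C$, independently of $\delta$.

Integrating $(\psi^T\eta)'$ over $\mathbb R$ now gives
$$\Big|\int\psi^Tg\Big|=\Big|\int\psi^TB\eta\Big|\le C\varepsilon_0.$$
This is impossible for small $\varepsilon_0$.

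(b) We use an auxiliary function in the manner of Leonov [24]. Let $P=\operatorname{diag}(2.8,1,1)$. For $u\in\mathbb R^3$, the cubic terms cancel in
$$u^TP[f(s+u)-f(s)]=-28u_1^2-u_2^2-\tfrac83u_3^2+(56-s_3)u_1u_2+s_2u_1u_3.$$
Replacing $8/3$ by $1$ bounds this by $k(s)\,u^TPu$, where
$$k(s)=-\frac{11}2+\sqrt{\frac{81}4+\frac{(56-s_3)^2+s_2^2}{11.2}}\ \le\ \lambda_0+c_0(s_2^2+s_3^2-112s_3).$$
The last inequality, with a constant $c_0>0$, follows from concavity of the square root.

For $W=\frac34(s_2^2+(s_3-28)^2)$, we have $\dot W=-\frac32s_2^2-4s_3^2+112s_3$. Hence $k(s)\le\lambda_0-c_0\dot W$. Since $s$ is bounded, the function $V=\exp(2c_0W)\sum_ie_i^TPe_i$ is equivalent to $\|e\|^2$, and
$$\dot V\le-2(\sigma\mu-\lambda_0)V+C\delta(\sqrt V+V).$$
For small $\delta$, this gives $\limsup\sqrt V\le C\delta$. ∎

## References

[1] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.* 80, 1998.

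[2] J. Sun, E. M. Bollt and T. Nishikawa, "Master stability functions for coupled nearly identical dynamical systems," *EPL* 85, 2009.

[3] F. Sorrentino and M. Porfiri, "Analysis of parameter mismatches in the master stability function for network synchronization," *EPL* 93, 2011.

[4] T. Pereira, J. Eldering, M. Rasmussen and A. Veneziani, "Towards a theory for diffusive coupling functions allowing persistent synchronization," *Nonlinearity* 27, 2014.

[5] S. Manaffam, A. Seyedi, A. Vosoughi and T. Javidi, "Synchronization in networked systems with parameter mismatch: Adaptive decentralized and distributed controls," arXiv:1607.06778, 2016.

[6] P. Ashwin, J. Buescu and I. Stewart, "From attractor to chaotic saddle: A tale of transverse instability," *Nonlinearity* 9, 1996.

[7] J. G. Restrepo, E. Ott and B. R. Hunt, "Spatial patterns of desynchronization bursts in networks," *Phys. Rev. E* 69, 2004.

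[8] A. S. Pikovsky and P. Grassberger, "Symmetry breaking bifurcation for coupled chaotic attractors," *J. Phys. A* 24, 1991.

[9] S. C. Venkataramani, B. R. Hunt and E. Ott, "Bubbling transition," *Phys. Rev. E* 54, 1996.

[10] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.* 131, 1973.

[11] G. Keller, "Stability index for chaotically driven concave maps," *J. London Math. Soc.* 89, 2014.

[12] G. Tirabassi, R. de Palma Aristides, C. Masoller and D. J. Gauthier, "Bubbling in oscillator networks," arXiv:2504.07374, 2025.

[13] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.* 29, 1975.

[14] K. Sigmund, "On the space of invariant measures for hyperbolic flows," *Amer. J. Math.* 94, 1972.

[15] T. Fisher and B. Hasselblatt, *Hyperbolic Flows*, EMS, 2019.

[16] K. J. Palmer, "Exponential dichotomies and transversal homoclinic points," *J. Differential Equations* 55, 1984.

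[17] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.* 2, 2002.

[18] V. Araújo and M. J. Pacifico, *Three-Dimensional Flows*, Springer, 2010.

[19] A. Katok, "Lyapunov exponents, entropy and periodic orbits for diffeomorphisms," *Publ. Math. IHÉS* 51, 1980.

[20] B. Kalinin, "Livšic theorem for matrix cocycles," *Ann. of Math.* 173, 2011.

[21] L. Barreira and Y. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.

[22] M. Brin and A. Katok, "On local entropy," in *Geometric Dynamics*, Lecture Notes in Math. 1007, 1983.

[23] J. F. Alves, C. Bonatti and M. Viana, "SRB measures for partially hyperbolic systems whose central direction is mostly expanding," *Invent. Math.* 140, 2000.

[24] G. A. Leonov, N. V. Kuznetsov, N. A. Korzhemanova and D. V. Kusakin, "The Lyapunov dimension formula for the global attractor of the Lorenz system," arXiv:1508.07498, 2015.
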